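# A Short Entropy Proof of the Convergence of Kinetic Langevin Monte Carlo on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Tao (2024) introduced a kinetic Langevin dynamics and a splitting sampler on compact Lie groups, and gave exponential $W_2$ bounds for both, assuming only that the potential is $L$-smooth. We give a short proof. Both bounds follow from one inequality: over a fixed time interval, relative entropy contracts up to a Wasserstein error. The non-commutativity of the group produces one unbounded term in the calculation, and one Gaussian integration by parts removes it. No reflection coupling, semi-distance or analysis of the group logarithm is needed. The rate is explicit and dimension-free, the initial error is measured in $W_2$ itself, and the bias is $\mathcal O(h^{1/2})$.

## 1. Introduction

Many gradient-based samplers discretize an SDE whose equilibrium is the target. In the kinetic Langevin SDE the noise acts only on the momentum, so a convergence proof must explain how mixing reaches the position. In Euclidean space there are two standard ways to do so without convexity. One builds a coupling and a cost adapted to it (Eberle et al., 2019). The other adds derivative terms to the relative entropy (Villani, 2009a; Ma et al., 2021).

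Curvature complicates both. A coupling must deal with the cut locus. The entropy calculation acquires terms that grow with the momentum, and on a general compact manifold these call for weighted functionals and moment estimates (Villani, 2026).

For compact Lie groups, Kong and Tao (2024) took the first route. They combine reflection and synchronous couplings over four regions of phase space and design a concave semi-distance. They also study the set where the logarithm is singular, and replace the triangle inequality that the semi-distance lacks.

This paper takes the second route. On a Lie group with a bi-invariant metric, the extra term is linear in the momentum and totally antisymmetric, so it can be integrated away. Appendix A discusses earlier work further.

### 1.1 Summary of results

Our contributions are:

1. An integration by parts (Lemma 5) that carries the Euclidean entropy calculation over to compact Lie groups.
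2. A single inequality (Theorem 7) that gives smoothing of the initial law, exponential decay, and stability under discretization.
3. Bounds from $W_2$ to $W_2$ for every friction, every step size, and every initial law with finite second moment, including point masses.

Let $\mathsf G$ be a Lie group of dimension $m$ and diameter $D$, with Lie algebra $\mathfrak g$. Let $F$ be the left-trivialized gradient of a potential $U:\mathsf G\to\mathbb R$. For a friction $\gamma>0$, the dynamics is
$$
\dot g=g\xi,\qquad \mathrm d\xi=-\gamma\xi\,\mathrm dt-F(g)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t, \tag{1}
$$
and its target is $\nu_*\propto e^{-U(g)-|\xi|^2/2}\,\mathrm dg\,\mathrm d\xi$. The sampler with step size $h$ is
$$
\xi_{k+1}=e^{-\gamma h}\xi_k-\frac{1-e^{-\gamma h}}{\gamma}F(g_k)+\mathcal N\big(0,(1-e^{-2\gamma h})\mathrm{Id}\big),\qquad g_{k+1}=g_k\exp(h\xi_{k+1}). \tag{2}
$$
Our proof also covers the variant $g_{k+1}=g_k\exp(h\xi_k)$. Write $\nu_t$ and $\tilde\nu_k$ for the laws of (1) and (2) started from $\nu_0$. Set
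$$
\tau=\min\{\gamma^{-1},L^{-1/2}\},\qquad c=10^{-4}\,\frac{\gamma\tau^2e^{-LD^2/4}}{D^2+\gamma^{-2}},\qquad C=C_0\,\frac{\max\{\tau,\tau^{-1}\}}{c\tau}\sqrt{1+\frac{\kappa}{\gamma^2}}, \tag{3}
$$
where $\kappa/4$ is the largest Ricci curvature of $\mathsf G$ and $C_0$ is a numerical constant. We do not optimize numerical constants.

**Theorem 1 (Convergence of the dynamics).** *Let $\mathsf G$ be compact and connected and let $U$ be $L$-smooth (Assumptions 1 and 2). For every $\nu_0$ with finite second moment and every $t\ge0$,*
$$
W_2(\nu_t,\nu_*)\le Ce^{-ct}\,W_2(\nu_0,\nu_*).
$$

**Theorem 2 (Convergence of the sampler).** *Under the same hypotheses, for every $h>0$ and $k\ge0$,*
$$
W_2(\tilde\nu_k,\nu_*)\le Ce^{-ckh}\,W_2(\nu_0,\nu_*)+C\Big(\sqrt m+\frac{LD}{\gamma}\Big)\sqrt{\frac h\tau}.
$$

Kong and Tao measure the initial error by a transport cost $W_\rho$ that dominates a multiple of $W_2^2$. These theorems therefore give their two convergence results, with the constants (3). As in their paper, the rate depends only on $L,D,\gamma$. At their recommended friction $\gamma=\sqrt L$, its exponential factor is $e^{-LD^2/4}$, compared with their $e^{-12.5LD^2}$.

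We do not reproduce their printed constants, which cannot hold for all $\gamma$ (Appendix A.2). In one respect ours are weaker: $C$ contains a curvature factor, which adds a logarithmic term to the mixing time. Appendix E removes this factor for tori and simple groups, and for $\mathsf{SO}(n)$ with the trace inner product. We do not know whether it can be removed in general.

## 2. Preliminaries

### 2.1 The group and its inner product

**Assumption 1 (Geometry).** *$\mathsf G$ is compact and connected, and $\mathfrak g$ carries an inner product for which every $\operatorname{ad}_x$ is skew-adjoint.*

Such an inner product always exists. Its metric is bi-invariant, its geodesics are the curves $g\exp(tx)$, and $\langle[x,y],z\rangle=\langle x,[y,z]\rangle$ (Milnor, 1976).

Fix an orthonormal basis $(e_i)$ of $\mathfrak g$. Let $X_i$ be the corresponding left-invariant vector fields and let $\partial_i=\partial/\partial\xi_i$. We write $\nabla_gf=\sum_i(X_if)e_i$, so that $F=\nabla_gU$.

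The Casimir operator $K=-\sum_k\operatorname{ad}_{e_k}^2$ equals four times the Ricci tensor. It is positive semidefinite, has norm $\kappa$, and commutes with every $\operatorname{ad}_x$. Define
$$
B=(\mathrm{Id}+K/\gamma^2)^{-1},\qquad \langle x,y\rangle_B=\langle Bx,y\rangle,\qquad \Lambda=1+\kappa/\gamma^2 .
$$
Every $\operatorname{ad}_x$ is skew-adjoint for $\langle\cdot,\cdot\rangle_B$ too, and
$$
|x|_B^2\le|x|^2\le\Lambda|x|_B^2,\qquad \sum_k\big|[x,e_k]\big|_B^2=\langle x,BKx\rangle\le\gamma^2|x|^2. \tag{4}
$$
The role of $B$ is to keep the curvature out of the rate.

### 2.2 The potential

**Assumption 2 ($L$-smoothness).** *There is $L>0$ with $|F(g)-F(\hat g)|\le L\,d(g,\hat g)$ for all $g,\hat g\in\mathsf G$.*

We may assume that $U\in C^\infty$. Indeed, the mollifications $U_n(g)=\int U(yg)\chi_n(y)\,\mathrm dy$ satisfy Assumption 2 with the same $L$, and $U_n\to U$, $F_n\to F$ uniformly. The associated laws $\nu_t$, $\tilde\nu_k$, $\nu_*$ then converge in $W_2$, so both theorems pass to the limit.

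Differentiating along geodesics gives $|\operatorname{Hess}U|\le L$ in operator norm. Since $F$ vanishes at the extrema of $U$,
$$
|F|\le LD,\qquad \max U-\min U\le LD^2/4 .
$$
For the second bound, expand $U$ from a maximizer and from a minimizer to their midpoint.

### 2.3 Distance and entropy

Let $\mathcal W$ be the 2-Wasserstein distance for the product metric $\big(d^2(g,\hat g)+\tau^2|\xi-\hat\xi|^2\big)^{1/2}$. Then
$$
\min\{1,\tau\}\,W_2\le\mathcal W\le\max\{1,\tau\}\,W_2. \tag{5}
$$
All laws below have finite second moment. Write $H(\nu)=\operatorname{KL}(\nu\|\nu_*)$. Call $\nu=f\nu_*$ *regular* if $\inf f>0$ and $f$ and all its derivatives are bounded. Regular laws are $\mathcal W$-dense. For a regular law, $\mathbb E$ denotes integration against it, and
$$
p=\nabla_\xi\log f,\qquad q=\nabla_g\log f,\qquad I(\nu)=\mathbb E\big(|q|^2+\tau^{-2}|p|^2\big).
$$
Thus $I$ is the Fisher information for the metric defining $\mathcal W$.

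We quote four classical facts, none of which involves kinetic dynamics. In each, entropy, Fisher information and Wasserstein distance refer to the manifold and reference measure in question.

- **(F1)** On a compact connected manifold with $\operatorname{Ric}\ge0$ and diameter $D$, the normalized volume satisfies $H\le2D^2I$ (Ledoux, 1999, Sec. 7).
- **(F2)** The standard Gaussian satisfies $H\le I/2$. Log-Sobolev inequalities tensorize, and reweighting the measure by $e^{-U}$ multiplies the constant by at most $e^{\max U-\min U}$ (Bakry et al., 2014, Ch. 5).

For the other two, the reference probability measure is $e^{-\Psi}\mathrm{vol}$ on a complete connected manifold, with finite second moment and $\operatorname{Ric}+\operatorname{Hess}\Psi\ge-L$. This includes $\nu_*$. See Otto and Villani (2000) and Villani (2009b, Thm. 22.17 and Cor. 20.13).

- **(F3)** If $H\le aI$, then the squared Wasserstein distance to the reference measure is at most $4aH$.
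- **(F4)** (HWI inequality.) If $\nu$ has a Lipschitz density and $H(\hat\nu)<\infty$, then
$$
H(\nu)-H(\hat\nu)\le\mathcal W(\nu,\hat\nu)\sqrt{I(\nu)}+\tfrac L2\,\mathcal W^2(\nu,\hat\nu).
$$

The norm $|\cdot|_B$ is weak in directions of large curvature. The log-Sobolev inequality improves in the same directions, and the two effects cancel.

**Lemma 3 (Log-Sobolev inequality in the $B$-norm).** *Let $a=4(D^2+\gamma^{-2})e^{LD^2/4}$. Every regular law satisfies*
$$
H(\nu)\le\tfrac12\,\mathbb E|p|^2+a\,\mathbb E|q|_B^2. \tag{6}
$$
*Consequently, every law satisfies*
$$
\mathcal W^2(\nu,\nu_*)\le4aH(\nu). \tag{7}
$$

## 3. The sampling SDE and its density

Let $P_t$ be the transition semigroup of (1). Driving two copies with the same noise gives a crude bound, which is all we need.

**Lemma 4 (Synchronous coupling).** *For all laws $\nu,\hat\nu$, we have $\mathcal W(\nu P_t,\hat\nu P_t)\le e^{t/\tau}\mathcal W(\nu,\hat\nu)$.*

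Regular laws stay regular (Appendix B.2), and their densities solve
$$
\partial_tf=\mathcal Af,\qquad \mathcal A=-\xi\cdot\nabla_g+F\cdot\nabla_\xi+\gamma(\Delta_\xi-\xi\cdot\nabla_\xi). \tag{8}
$$
In particular $\nu_*$ is invariant. By data processing, $H(\nu P_t)$ is non-increasing in $t$ for every $\nu$. For regular laws, $\frac{\mathrm d}{\mathrm dt}H=-\gamma\,\mathbb E|p|^2$.

Differentiate (8), using $\sum_k\xi_k[X_i,X_k]f=\langle e_i,[\xi,\nabla_gf]\rangle$. This gives
$$
(\partial_t-\mathcal A)(fp)=f\,(-q-\gamma p),\qquad (\partial_t-\mathcal A)(fq)=f\,(Mp-[\xi,q]), \tag{9}
$$
where $M=(X_iF_j)_{ij}$ has operator norm at most $L$.

## 4. Convergence of the dynamics in continuous time

We first remove the bracket in (9). We then design a modified entropy and integrate its dissipation over a fixed time interval. The proofs of the next three statements are in Appendix C.

### 4.1 Removal of the bracket

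The term $[\xi,q]$ is the only difference from Euclidean space. Its pairing with $q$ vanishes by skew-adjointness. In its pairing with $p$, Gaussian integration by parts turns the unbounded factor $\xi$ into a derivative. When that derivative falls on $\nabla_\xi f$, a symmetric Hessian meets an antisymmetric bracket and the result is zero.

**Lemma 5 (Bracket term).** *For a regular law and a smooth $r:\mathsf G\times\mathfrak g\to\mathfrak g$ that is bounded with bounded derivatives,*
$$
\big|\mathbb E\langle p,[\xi,r]\rangle_B\big|\le\gamma\,\mathbb E\Big(\tfrac14|p|^2+\sum_k|\partial_kr|_B^2\Big).
$$

### 4.2 Design of the modified entropy

The entropy dissipates only $|p|^2$. Following Villani (2009a), we add a quadratic form containing $\langle p,q\rangle_B$, whose time derivative contains $-|q|_B^2$ by (9). For $0\le\theta\le\tau$, let
$$
Q_\theta=\frac\theta2\,\mathbb E\big(|p+\theta q|_B^2+|\theta q|_B^2\big),\qquad J_\theta=\mathbb E\big(|p|^2+|\theta q|_B^2\big).
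$$

**Lemma 6 (Dissipation).** *For fixed $\theta\in[0,\tau]$, every regular solution of (8) satisfies*
$$
\frac{\mathrm d}{\mathrm dt}\Big(\frac{10}\gamma H+Q_\theta\Big)\le-\frac12J_\theta .
$$

### 4.3 Contractivity of the entropy

Now let $\theta$ grow from $0$ to $\tau$, so that nothing is required of the initial density. The HWI inequality controls the cost of this growth, and (6) turns the remaining dissipation into contraction.

**Theorem 7 (Entropy contraction up to a Wasserstein error).** *Let*
$$
T=40\tau,\qquad\eta=\frac{\gamma\tau^3}{14a},\qquad\Gamma=\frac{e^{80}\Lambda}{8\gamma\tau^3}.
$$
*For all laws $\nu$ and $\hat\nu$,*
$$
(1+\eta)\,H(\nu P_T)\le H(\hat\nu)+\Gamma\,\mathcal W^2(\nu,\hat\nu). \tag{10}
$$

### 4.4 Error bound for the SDE in $W_2$

Put $w_0=\mathcal W(\nu_0,\nu_*)$ and $\varrho=(1+\eta)^{-1}$, and let $\lesssim$ hide numerical constants. We have $\eta\le\gamma\tau/56\le1/56$ and $4cT=0.896\,\eta$. Hence
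$$
\varrho\le e^{-4cT},\qquad 4a\Gamma\lesssim\Lambda/\eta,\qquad c\tau\lesssim\eta .
$$

*Proof of Theorem 1.* Apply (10) once with $\hat\nu=\nu_*$, and then repeatedly with $\hat\nu=\nu$. This gives $H(\nu_{nT})\le\varrho^n\Gamma w_0^2$ for $n\ge1$. For $t\ge T$, take $n=\lfloor t/T\rfloor\ge t/(2T)$ to obtain
$$
H(\nu_t)\le\Gamma e^{-2ct}w_0^2. \tag{11}
$$
By (7), $\mathcal W(\nu_t,\nu_*)\lesssim\sqrt{\Lambda/\eta}\,e^{-ct}w_0$. For $t\le T$, the same bound follows from Lemma 4. Conclude with (5). ∎

## 5. Convergence of the sampler in discrete time

Inequality (10) already allows a Wasserstein error. It therefore suffices to compare (2) with (1) over times of order $\tau$.

### 5.1 Discretization error

Let $V=\sqrt m+LD/\gamma$. The following estimate is proved in Appendix D.

**Lemma 8 (Finite-time error).** *For every $h>0$,*
$$
\mathcal W(\tilde\nu_k,\nu_*)\le e^{-\gamma kh}w_0+D+3\tau V. \tag{12}
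$$
*If $h\le\tau$ and $j\le k$, then*
$$
\mathcal W\big(\tilde\nu_k,\tilde\nu_jP_{(k-j)h}\big)\le4e^{(k-j)h/\tau}\big(e^{-\gamma jh}w_0+2\tau V\big)\sqrt{h/\tau}. \tag{13}
$$

### 5.2 Error propagation and global error in $W_2$

*Proof of Theorem 2.* Let $b=\tau V\sqrt{h/\tau}$. By (5), it suffices to show
$$
\mathcal W(\tilde\nu_k,\nu_*)\lesssim\frac{\sqrt\Lambda}{\eta}\big(e^{-ckh}w_0+b\big). \tag{14}
$$
If $h>\tau$, this follows from (12), since $c\le\gamma$, $\tau\le\tau V\le b$ and $D\le\tau/\eta$.

Suppose $h\le\tau$. Put $N=\lceil T/h\rceil$ and $S=Nh\in[T,2T]$. Since $e^{-\gamma S}\le\varrho$, (13) gives
$$
\mathcal W\big(\tilde\nu_k,\tilde\nu_{nN}P_{(k-nN)h}\big)\lesssim\varrho^nw_0+b\qquad\text{for }nN\le k\le(n+2)N. \tag{15}
$$
For $k<N$, (15) and Lemma 4 give (14).

Next let $\Phi_n=H(\tilde\nu_{nN}P_S)$. Inequality (10) with $\hat\nu=\nu_*$ gives $\Phi_0\le\Gamma w_0^2$. With $\nu=\tilde\nu_{(n+1)N}$ and $\hat\nu=\tilde\nu_{nN}P_S$, it gives
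$$
\Phi_{n+1}-\varrho\,\Phi_n\lesssim\Gamma\big(\varrho^{2n}w_0^2+b^2\big).
$$
Summing the geometric series yields $\Phi_n\lesssim(\Gamma/\eta)(\varrho^nw_0^2+b^2)$.

For $(n+1)N\le k<(n+2)N$, the law $\tilde\nu_{nN}P_{(k-nN)h}$ has entropy at most $\Phi_n$. By (7), (15) and the triangle inequality,
$$
\mathcal W(\tilde\nu_k,\nu_*)\lesssim\frac{\sqrt\Lambda}\eta\big(\varrho^{n/2}w_0+b\big).
$$
Finally, $\varrho^{n/2}\le e^{-cSn}\lesssim e^{-ckh}$. ∎

## Appendix A. Further discussion of related work

### A.1 Origin of the ideas

The functional in Lemma 6 is Villani's (2009a) modified entropy with the weight $B$ inserted. Coefficients that grow as powers of time go back to Hérau (2007). The heat-flow argument for Lemma 3 is the Bakry–Émery method (see Bakry et al., 2014).

In Euclidean space, Guillin and Wang (2012) proved Wasserstein-to-entropy smoothing by a change of measure. Combining it with entropy decay and Talagrand's inequality is a known route to $W_2$ convergence (Salem, 2021; Huang et al., 2025). Altschuler et al. (2025) convert local Wasserstein errors into entropy bounds, which is close in spirit to Section 5. Lu (2026) and Li and Lu (2026) obtain sharp Euclidean entropy rates from an optimal-transport corrector and a space-time HWI inequality. We use only the classical static HWI inequality.

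On manifolds, Eberle and Lörler (2024) and Ye et al. (2026) prove dimension-free decay in $L^2(\nu_*)$, which requires a square-integrable initial density. Villani (2026) proves entropy convergence on general compact manifolds under moment assumptions. These results concern continuous time. We have not seen Lemma 5 or inequality (10) elsewhere.

### A.2 Comparison with the statements of Kong and Tao

Nothing in this subsection is used in the proofs of Theorems 1 and 2.

**Their cost dominates ours.** Their cost is $\rho=\psi(r)(1+\beta|\xi-\hat\xi|^2)$, where
$$
r=\alpha\,d(g,\hat g)+\big|\log(\hat g^{-1}g)+\gamma^{-1}(\xi-\hat\xi)\big|.
$$
Here $\alpha,\beta>0$, and $\psi$ is concave and non-decreasing with $\psi(0)=0$ and $\psi'(0)=1$.

Let $\ell$ be the phase-space distance. By the triangle inequality, $r$ dominates a multiple of $\ell$, so $\psi(r)$ dominates a multiple of $\min\{\ell,1\}$. Since $d(g,\hat g)\le D$, the second factor dominates a multiple of $1+\ell^2$. Thus $W_2^2\le\mathrm{const}\cdot W_\rho$, and our theorems hold with a multiple of $\sqrt{W_\rho(\nu_0,\nu_*)}$ on the right.

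**The square root is necessary.** It appears in their formal continuous-time theorem (their Sec. 4.4), but is omitted in their Secs. 1.1 and 5.5. To see that it is needed, shift the momentum of a fraction $\varepsilon$ of $\nu_*$ by a vector of length $\varepsilon^{-1/4}$. Then $W_\rho=\mathcal O(\varepsilon^{1/2})$, whereas $W_2\gtrsim\varepsilon^{1/4}$ for small $\varepsilon$.

With the square root restored, their argument gives a $W_2$ bias of order $h^{1/4}$. Theorem 2 proves the order $h^{1/2}$ that they announce.

**The printed rate cannot hold for all $\gamma$.** Take $\mathsf G=\mathbb R/2\pi\mathbb Z$, $U(x)=\frac L4\cos2x$ and $\gamma^4=12.5L^3D^2$. As $L\to\infty$, their rate $c_*$ has order $L^{1/4}$, and their other constants are polynomial in $L$. Their bound at time $1$ thus tends to zero.

Now start from $\nu_*$ conditioned on $x\in(0,\pi)$, a law with density at most $2$. The stationary process crosses $\{0,\pi\}$ at mean rate $\mathcal O(\sqrt Le^{-L/2})$. At time $1$ almost all the mass is still in one well, so $W_2(\nu_1,\nu_*)$ stays bounded away from zero.

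**Curvature.** Their curvature-free constants are derived by taking the left-trivialized velocity of $\hat g^{-1}g$ to be $\xi-\hat\xi$. That velocity is $\xi-\operatorname{Ad}_{g^{-1}\hat g}\hat\xi$. The difference is the counterpart of the bracket in (9).

## Appendix B. Proofs for Sections 2 and 3

### B.1 A differentiation formula, and proof of Lemma 3

Let $\mathcal D=Y_0+\sum_{k\ge1}Y_k^2$, where the $Y_k$ are vector fields, and suppose $\int\mathcal D\phi\,\mathrm d\mu=0$ for all test functions $\phi$. Let $f>0$ and a vector-valued $v$ satisfy $\partial_tf=\mathcal Df$ and $(\partial_t-\mathcal D)(fv)=fv'$. For a constant symmetric bilinear form $R$,
$$
\frac{\mathrm d}{\mathrm dt}\int R(v,v)\,f\,\mathrm d\mu=2\int\Big(R(v,v')-\sum_{k\ge1}R(Y_kv,Y_kv)\Big)f\,\mathrm d\mu. \tag{16}
$$
To see this, apply the chain rule for $\partial_t-\mathcal D$ to $(f,z)\mapsto R(z,z)/f$ at $z=fv$, and integrate. The first derivative in the direction $(0,fv')$ is $2fR(v,v')$. The second derivative in the direction $(Y_kf,Y_kz)$ is $2fR(Y_kv,Y_kv)$.

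*Proof of Lemma 3.* First work on $\mathsf G$ with normalized Haar measure. Let $\phi_t=e^{t\Delta}\phi$, where $\phi$ is a smooth positive density and $\Delta=\sum_kX_k^2$. Write $H_t$ for its entropy, $\mathbb E_t$ for integration against it, and $q=\nabla_g\log\phi_t$. By bi-invariance, $\Delta$ commutes with each $X_i$, so (16) applies to $v=q$ with $v'=0$.

Let $\Pi$ project onto an eigenspace $\mathfrak h$ of $K$ with eigenvalue $\lambda$. The eigenspaces are ideals, so distinct ones commute. Choose the basis adapted to them. Since $X_kq_i-X_iq_k=\langle[e_k,e_i],q\rangle$,
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E_t|\Pi q|^2=-2\sum_k\mathbb E_t|X_k\Pi q|^2\le-\frac12\sum_{e_i,e_k\in\mathfrak h}\mathbb E_t(X_kq_i-X_iq_k)^2=-\frac\lambda2\,\mathbb E_t|\Pi q|^2 .
$$
By (F1), $\dot H_t=-\mathbb E_t|q|^2\le-H_t/(2D^2)$, so $H_{2D^2}\le H_0/2$. Therefore
$$
H_0\le2\int_0^{2D^2}\mathbb E_t|q|^2\,\mathrm dt\le4\sum_{\mathfrak h}\min\{D^2,\lambda^{-1}\}\,\mathbb E_0|\Pi q|^2\le4(D^2+\gamma^{-2})\,\mathbb E_0|q|_B^2 .
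$$
Reweight by $e^{-U}$ and tensorize with the Gaussian. By (F2), this gives (6). Since $a\ge4\tau^2$, (6) implies $H\le aI$, and (F3) gives (7). ∎

### B.2 Proof of Lemma 4, and regularity

Suppose $\dot g=g\xi$ and $\dot{\hat g}=\hat g\hat\xi$. The curve $g\hat g^{-1}$ has velocity $g(\xi-\hat\xi)\hat g^{-1}$, so bi-invariance gives
$$
\frac{\mathrm d}{\mathrm dt}d(g,\hat g)\le|\xi-\hat\xi|\qquad\text{for almost every }t. \tag{17}
$$

*Proof of Lemma 4.* Couple the initial laws optimally and use the same Brownian motion. Put $x=d(g,\hat g)$ and $y=\tau|\xi-\hat\xi|$. Then $\dot x\le y/\tau$ and $\dot y\le\tau Lx\le x/\tau$. Hence $\frac{\mathrm d}{\mathrm dt}(x^2+y^2)\le\frac2\tau(x^2+y^2)$, and Grönwall's inequality finishes the proof. ∎

*Regularity.* The noise in (1) is additive, so solutions depend smoothly on the initial point. A variation $(\zeta,\omega)=(\delta g\,g^{-1},\delta\xi)$ satisfies
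$$
\dot\zeta=\operatorname{Ad}_g\omega,\qquad\dot\omega=-\gamma\omega-\mathrm dF_g(\zeta g).
$$
The coefficients are smooth functions of the compact variable $g$ alone. By induction and Grönwall's inequality, all derivatives of the flow have deterministic bounds on bounded time intervals. Thus $P_t$ preserves bounded smooth functions with bounded derivatives, and it preserves lower bounds.

Integration by parts shows that $\mathcal A$ is the $L^2(\nu_*)$-adjoint of the generator of (1). It is also the conjugate of that generator by $\xi\mapsto-\xi$. So (8) has a regular solution $f_t$ for every regular $f_0$.

For a test function $\phi$, the integral $\int(P_{t-s}\phi)f_s\,\mathrm d\nu_*$ is constant in $s$. Hence $f_t$ is the density of $(f_0\nu_*)P_t$. All integrands in Appendix C grow at most linearly in $\xi$, which justifies the differentiations and integrations by parts there.

## Appendix C. Proofs for Section 4

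*Proof of Lemma 5.* Use $fp=\nabla_\xi f$ and the Gaussian identity $\int\xi_k\phi\,\mathrm d\nu_*=\int\partial_k\phi\,\mathrm d\nu_*$:
$$
\begin{aligned}
\mathbb E\langle p,[\xi,r]\rangle_B&=\sum_k\int\xi_k\,\big\langle[\nabla_\xi f,e_k],r\big\rangle_B\,\mathrm d\nu_*\\
&=\sum_{j,k}\int\partial_j\partial_kf\,\big\langle[e_j,e_k],r\big\rangle_B\,\mathrm d\nu_*+\sum_k\mathbb E\big\langle[p,e_k],\partial_kr\big\rangle_B .
\end{aligned}
$$
The first sum vanishes by antisymmetry in $j,k$. By (4) and Cauchy–Schwarz, the second is at most $\gamma\,\mathbb E\big[|p|\,(\sum_k|\partial_kr|_B^2)^{1/2}\big]$ in absolute value. Apply Young's inequality. ∎

*Proof of Lemma 6.* Put $r=\theta q$. Apply (16) with $v=(p,q)$, $Y_k=\sqrt\gamma\,\partial_k$, and $v'$ read from (9). Dropping the term $-\gamma\theta\sum_k|\partial_k(p+r)|_B^2$ leaves
$$
\frac{\mathrm d}{\mathrm dt}Q_\theta\le\mathbb E\Big(-\langle p+r,\,r+\gamma\theta p\rangle_B+\theta^2\langle p+2r,Mp\rangle_B-\theta\langle p+2r,[\xi,r]\rangle_B-\gamma\theta\sum_k|\partial_kr|_B^2\Big).
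$$
Recall that $\gamma\theta\le1$ and $\theta^2L\le1$.

- The first term is at most $-|r|_B^2+2|p||r|_B$.
- The second is at most $|p|^2+2|p||r|_B$.
- Since $\langle r,[\xi,r]\rangle_B=0$, Lemma 5 bounds the expectation of the last two together by $\frac14\mathbb E|p|^2$.

Using $4|p||r|_B\le8|p|^2+\frac12|r|_B^2$, we get
$$
\frac{\mathrm d}{\mathrm dt}Q_\theta\le\mathbb E\Big(\frac{37}4|p|^2-\frac12|r|_B^2\Big).
$$
Now add $\frac{10}\gamma\frac{\mathrm d}{\mathrm dt}H=-10\,\mathbb E|p|^2$. ∎

*Proof of Theorem 7.* We may assume $H(\hat\nu)<\infty$. We may also assume that $\nu$ is regular, by density, Lemma 4 and the lower semicontinuity of $H$. Write $H_t=H(\nu P_t)$ and $w=\mathcal W(\nu P_t,\hat\nu P_t)$. For $0\le t\le T$, set
$$
\theta=\frac t{40},\qquad\mathcal F(t)=\theta^4\Big(\frac{10}\gamma\big(H_t-H(\hat\nu)\big)+Q_\theta\Big),
$$
where $Q_\theta$, and below $J_\theta$, are evaluated at $\nu P_t$. For a fixed law, with $r=\theta q$,
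$$
\partial_\theta(\theta^4Q_\theta)=\theta^4\,\mathbb E\Big(\tfrac52|p|_B^2+6\langle p,r\rangle_B+7|r|_B^2\Big)\le10\,\theta^4J_\theta .
$$
Together with Lemma 6, this gives
$$
\mathcal F'\le-\frac14\theta^4J_\theta+\frac{\theta^3}\gamma\big(H_t-H(\hat\nu)\big).
$$
We have $H(\hat\nu P_t)\le H(\hat\nu)$, and $I(\nu P_t)\le\Lambda J_\theta/\theta^2$ by (4). So (F4) and Young's inequality yield
$$
\frac{\theta^3}\gamma\big(H_t-H(\hat\nu)\big)\le\frac{\theta^2}\gamma\,w\sqrt{\Lambda J_\theta}+\frac{L\theta^3}{2\gamma}w^2\le\frac18\theta^4J_\theta+\frac{5\Lambda}{2\gamma^2}w^2 .
$$
By (6), $J_\theta\ge\theta^2H_t/a\ge\theta^2H_T/a$. With Lemma 4, we obtain
$$
\mathcal F'\le-\frac{\theta^6}{8a}H_T+\frac{5\Lambda}{2\gamma^2}\,e^{2t/\tau}\,\mathcal W^2(\nu,\hat\nu).
$$
Integrate over $[0,T]$, using $\mathcal F(0)=0$ and $Q_\tau\ge0$:
$$
\frac{10\tau^4}\gamma\big(H_T-H(\hat\nu)\big)\le-\frac{5\tau^7}{7a}H_T+\frac{5e^{80}\Lambda\tau}{4\gamma^2}\,\mathcal W^2(\nu,\hat\nu).
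$$
Dividing by $10\tau^4/\gamma$ gives (10). ∎

## Appendix D. Proof of Lemma 8

Let $\underline t=h\lfloor t/h\rfloor$. Let $t'=\underline t+h$ for (2), or $t'=\underline t$ for its variant. The iterates are the values at grid times of
$$
\mathrm d\tilde\xi_t=-\gamma\tilde\xi_t\,\mathrm dt-F(\tilde g_{\underline t})\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t,\qquad\tilde g_t=\tilde g_{\underline t}\exp\big((t-\underline t)\,\tilde\xi_{t'}\big).
$$
Write $\|\cdot\|$ for the $L^2$ norm of a random variable. We have $\|\tilde\xi_0\|\le w_0/\tau+\sqrt m$. Variation of constants and $|F|\le LD$ then give
$$
\|\tilde\xi_t\|\le e^{-\gamma t}\|\tilde\xi_0\|+V\le V_t,\qquad V_t:=e^{-\gamma t}w_0/\tau+2V .
$$
Any coupling shows that $\mathcal W(\tilde\nu_k,\nu_*)\le D+\tau(V_{kh}+\sqrt m)$, which proves (12).

Now let $h\le\tau$. Start (1) at time $jh$ from $(\tilde g_{jh},\tilde\xi_{jh})$, with the same Brownian motion. Put $z_t=d(g_t,\tilde g_t)+\tau|\xi_t-\tilde\xi_t|$. By (17) and Assumption 2, pathwise,
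$$
\dot z_t\le\frac{z_t}\tau+|\tilde\xi_t-\tilde\xi_{t'}|+\frac1\tau\,d(\tilde g_t,\tilde g_{\underline t}).
$$
For $t\ge jh$, using $\gamma h\le h/\tau\le1$,
$$
\|\tilde\xi_t-\tilde\xi_{t'}\|\le\gamma hV_{jh}+LDh+\sqrt{2\gamma hm}\le3V_{jh}\sqrt{h/\tau},\qquad\frac1\tau\|d(\tilde g_t,\tilde g_{\underline t})\|\le V_{jh}\sqrt{h/\tau}.
$$
The inequalities of Grönwall and Minkowski give $\|z_{kh}\|\le4e^{(k-j)h/\tau}\,\tau V_{jh}\sqrt{h/\tau}$. This proves (13). ∎

## Appendix E. More on the prefactor

This refinement is not needed for Theorems 1 and 2. Let $\kappa_-$ be the smallest eigenvalue of $K$, and put
$$
\chi=\Lambda\|B\|_{\mathrm{op}}=\frac{\gamma^2+\kappa}{\gamma^2+\kappa_-}.
$$
Then $\chi=1$ whenever $\mathfrak g$ is abelian or simple. The same holds for every $\mathsf{SO}(n)$ with the trace inner product, where $K=(n-2)\mathrm{Id}$.

**Proposition 9 (Curvature-free prefactor).** *Theorem 1 holds with a prefactor depending only on $L,D,\gamma,\chi$. The same is true of the exponential term in Theorem 2, with rate $c/2$ and a bias $A\sqrt h$, where $A$ depends only on $L,D,\gamma,\kappa,m$.*

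*Proof.* By Lemma 4, it suffices to consider $t\ge T$. Write $\nu_*=\mu_*\otimes\mathcal N$, with $\mathcal N$ the standard Gaussian. Let $\sigma_t$ be the law of $\xi_t$, and set
$$
\delta_t^2=\int W_2^2\big(\nu_t(\cdot\mid\xi),\mu_*\big)\,\sigma_t(\mathrm d\xi).
$$
By (6), $\mu_*$ satisfies a log-Sobolev inequality with constant $a\|B\|_{\mathrm{op}}$. So (F3), the chain rule for entropy and (11) give
$$
\delta_t^2\le4a\|B\|_{\mathrm{op}}H(\nu_t)\lesssim(\chi/\eta)\,e^{-2ct}w_0^2 .
$$
Since $\int F\,\mathrm d\mu_*=0$, the conditional mean $\bar F_t(\xi)=\mathbb E[F(g_t)\mid\xi_t=\xi]$ has $L^2(\sigma_t)$ norm at most $L\delta_t$.

By the mimicking theorem (Brunick and Shreve, 2013, Cor. 3.7), an Itô process with integrable drift and constant diffusion has the same one-time marginals as some weak solution of the SDE whose drift is the conditional mean of the original drift. Thus $\sigma_t$ is the law of a solution of
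$$
\mathrm d\zeta_t=-\big(\gamma\zeta_t+\bar F_t(\zeta_t)\big)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t .
$$
Couple it synchronously, from time $T$, with a stationary Ornstein–Uhlenbeck process. This gives
$$
W_2(\sigma_t,\mathcal N)\le e^{-\gamma(t-T)}W_2(\sigma_T,\mathcal N)+L\int_T^te^{-\gamma(t-s)}\delta_s\,\mathrm ds .
$$
Here $\tau W_2(\sigma_T,\mathcal N)\le e^{40}w_0$ by Lemma 4, and $c\le\gamma/2$. The first claim now follows from $\mathcal W(\nu_t,\nu_*)\le\delta_t+\tau W_2(\sigma_t,\mathcal N)$.

For the sampler, put $t_1=c^{-1}\log\Lambda$, and define $h_0$ by $4e^{t_1/\tau}\sqrt{h_0/\tau}=e^{-ct_1}$. There are three cases.

- If $kh\ge t_1$, then $\sqrt\Lambda\,e^{-ckh}\le e^{-ckh/2}$, and Theorem 2 suffices.
- If $kh<t_1$ and $h\le h_0$, combine the first claim with (13) for $j=0$.
- If $h>h_0$, use (12) and $1\le\sqrt{h/h_0}$. ∎
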